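# The Exact Cost of Maxing with Few Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under strong stochastic transitivity, finding an $\epsilon$-maximum of $n$ elements with probability $1-\delta$ takes $\Theta(\frac{n}{\epsilon^2}\log\frac1\delta)$ noisy comparisons, with or without the stochastic triangle inequality. We determine both complexities up to a factor $1+o(1)$. For large $n$, small $\epsilon$, and every $\delta\le0.42$, fixed or vanishing at any rate, they are $\frac{n}{2\epsilon^2}\ln\frac{1}{\sqrt2\,\delta}$ without the triangle inequality and $\frac{n}{4\epsilon^2}\ln\frac1\delta$ with it. We also settle the remaining $\delta\le\frac12$, and fixed $\epsilon$ with vanishing $\delta$. The algorithms never exceed their budgets, and the lower bounds hold even for the expected cost of arbitrary adaptive algorithms.

## 1 Introduction

### 1.1 Motivation

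Selecting the best of many alternatives from unreliable pairwise comparisons, or *maxing*, is a basic task in tournaments and in preference learning. Falahatgar, Hao, Orlitsky, Pichapati and Ravindrakumar [1] proved that a single transitivity assumption allows it with linearly many comparisons. They thereby removed a triangle inequality that earlier algorithms needed, at no cost in the order of the complexity.

Their bound is optimal up to a constant, but this leaves open how many comparisons are really needed, which pairs should be compared, and whether the triangle inequality helps at all. This paper answers these questions.

### 1.2 Terminology and previous results

A *model* on $[n]=\{1,\dots,n\}$ specifies the probability $p_{i,j}=1-p_{j,i}$ that $i$ wins a comparison with $j$. Outcomes are independent. We set $p_{i,i}=\frac12$ and simulate self-comparisons by coin flips. The *margin* of $i$ over $j$ is $\tilde p_{i,j}=p_{i,j}-\frac12$.

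Element $i$ is an *$\epsilon$-maximum* if $\tilde p_{j,i}\le\epsilon$ for all $j$, and is *bad* otherwise. An algorithm is *PAC* for a class of models if on each of them it outputs an $\epsilon$-maximum with probability (w.p.) at least $1-\delta$. Throughout, $0<\epsilon<\frac12$ and $0<\delta\le\frac12$.

The following conditions concern all triples with $\tilde p_{i,j}\ge0$ and $\tilde p_{j,k}\ge0$.

- *Strong stochastic transitivity* (SST): $\tilde p_{i,k}\ge\max(\tilde p_{i,j},\tilde p_{j,k})$.
- *Moderate stochastic transitivity* (MST): $\tilde p_{i,k}\ge\min(\tilde p_{i,j},\tilde p_{j,k})$.
- *Stochastic triangle inequality* (STI): $\tilde p_{i,k}\le\tilde p_{i,j}+\tilde p_{j,k}$.

Plackett–Luce (PL) models, where $p_{i,j}=a_i/(a_i+a_j)$ for positive weights $a_i$, satisfy all three.

Let $T(n,\epsilon,\delta)$ be the least worst-case number of comparisons of a randomized adaptive algorithm that is PAC for SST models. Define $T_\triangle(n,\epsilon,\delta)$ likewise for models satisfying both SST and STI.

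Maxing with one common error probability was studied in [2]. For general probabilities, [3] showed $T_\triangle=O(\frac n{\epsilon^2}\log\frac n{\epsilon\delta})$, and [4] improved this to the optimal order $\frac n{\epsilon^2}\log\frac1\delta$. Theorem 6 of [1] gives that order for $T$. Its algorithm allots $\frac{18n}{\epsilon^2}\ln\frac{32}\delta$ comparisons to the first pruning round when $\delta>\frac1n$, and $\frac{2n}{\epsilon^2}\ln\frac{2n}\delta$ in total otherwise.

Later, [5] obtained $O(n/\epsilon^2)$ comparisons under MST for every fixed $\delta$, and [6] considered sequential access to the elements. Recent papers [7, 8] give gap-dependent bounds for identifying a Condorcet winner. None of these determines the leading constant of $T$ or $T_\triangle$.

Sharp constants are known for related problems. If all comparisons err with the same known probability $p$, the expected cost of maxing is $(1+o(1))\,n\ln\frac1\delta/D_{\rm KL}(p\|1-p)$ for vanishing $\delta$ [9]. In ordinary bandits, [10] approaches $\frac n{2\epsilon^2}\ln\frac1\delta$ samples for small $\delta\ge\frac1n$, with a matching lower bound for elimination algorithms. The general theory of [11] fixes the instance and lets $\delta\to0$.

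## 2 Results and Outline

Define

$$d(x)=\tfrac12\ln\frac1{1-4x^2}=2x^2+O(x^4)$$

and

$$c(\delta)=\max_{1/\sqrt2\le\rho\le1}\frac{\ln(\rho/\delta)}{2\rho^2}=\begin{cases}\ln\dfrac1{\sqrt2\,\delta},&\delta\le\dfrac1{\sqrt{2e}}=0.428\ldots,\\[2mm]\dfrac1{4e\delta^2},&\dfrac1{\sqrt{2e}}\le\delta\le\dfrac12.\end{cases}$$

The maximum is attained at $\rho=\max(1/\sqrt2,\sqrt e\,\delta)$.

We ask three questions. 1) What is the exact cost of maxing under SST? 2) Does STI lower it? 3) Does weakening SST to MST raise it?

For the first two, let $n\to\infty$ and $\min(\epsilon,\delta)\to0$ at arbitrary relative rates, with $\epsilon$ bounded away from $\frac12$.

1) Theorem 9 in Section 3 and Theorem 11 in Section 4 give our main result,

$$T(n,\epsilon,\delta)=(1+o(1))\,\frac{n\,c(\delta)}{d(\epsilon)}.\tag{1}$$

Note that $\delta$ may be constant, in which case the $\sqrt2$ affects the leading term.

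2) Yes. The same theorems give

$$T_\triangle(n,\epsilon,\delta)=(1+o(1))\,\frac{n\ln(1/\delta)}{2d(\epsilon)},\tag{2}$$

and this is also the complexity for PL models. The leading term in (2) is smaller than that in (1) for every $\delta\le\frac12$, by a factor tending to 2 as $\delta\to0$.

3) Not for the expected cost at small $\delta$. Theorem 12 in Section 5 shows that under either assumption this cost is $(1+o(1))(n-1)\ln(1/\delta)/d(\epsilon)$ as $\delta\to0$, uniformly in $n\ge2$.

Proofs are in the appendices. They use $\sigma=\operatorname{artanh}(2\epsilon)$, $\ell=\ln\frac1{1-2\epsilon}\ge2d(\epsilon)$, and, for $X=\pm1$ and $0\le\rho\le1$,

$$\ln(1+2xX)=X\operatorname{artanh}(2x)-d(x),\qquad 2\rho^2x^2\le d(\rho x)\le\rho^2d(x).\tag{3}$$

## 3 Maxing

We keep the three stages of [1]: choose an anchor, prune, and scan the survivors. Pruning uses likelihood-ratio scores in the manner of Wald [12]. Sequential tests against an anchor also underlie [9], and scores updated for both contestants appear in [13]. The new ingredient is a tuned mixture of two kinds of comparisons.

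For intuition, suppose the best element beats a fraction $\rho$ of the elements by margin just over $\epsilon$, and all other pairs are nearly tied. A comparison with a bad anchor tests one candidate, yielding information about $2\epsilon^2$. A comparison between random peers tests two, yielding about $2\rho^2\epsilon^2$ each. Small $\rho$ makes peers uninformative, but also makes a bad anchor unlikely. The two kinds break even at $\rho=1/\sqrt2$.

For the analysis, label the elements so that $\tilde p_{i,j}\ge0$ for $i<j$. By SST, $p_{i,j}$ is nonincreasing in $i$ and nondecreasing in $j$. Hence $j$ is bad exactly when $\tilde p_{1,j}>\epsilon$, and the $\epsilon$-maxima form an initial segment $[g]$. Put

$$\alpha=1/\ln^2n,\qquad\zeta=n^{-1/20}.$$

In Lemmas 1–7, the model is SST, $\epsilon$ lies in a fixed compact interval $I\subset(0,\frac12)$, and $n$ is sufficiently large. Asymptotic terms may depend on $I$. They are uniform over the model and, unless stated otherwise, over $\delta$. Lemma 8 then handles vanishing $\epsilon$.

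### 3.1 FINISH

The last stage is SEQ-ELIMINATE of [1], started at the anchor. FINISH$(A,a)$ sets $v=a$. For each $u\in A$ in turn, it estimates $\tilde p_{u,v}$ from $\lceil\frac2{\epsilon^2}\ln\frac{2n^2}\delta\rceil$ comparisons, and replaces $v$ by $u$ if the estimate exceeds $\epsilon/2$. It outputs the final $v$. The following is proved in A.1.

**Lemma 1.** *FINISH$(A,a)$ makes $O(|A|\ln\frac n\delta)$ comparisons. If $a\le g$ or $1\in A$, it outputs an $\epsilon$-maximum w.p. at least $1-\delta/n$.*

### 3.2 Reduction

By Lemma 1, it suffices to reduce the set to $\alpha n$ elements, retaining element 1 if the anchor is bad.

#### 3.2.1 Choosing the Anchor

Specializing a definition of [1], call $a$ a *good anchor* if at most $\zeta n$ elements $u$ have $\tilde p_{u,a}>\zeta$. A good anchor need not be an $\epsilon$-maximum. The procedure SAFE-ANCHOR, described and analyzed in A.2, finds one at negligible cost however small $\delta$ is.

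**Lemma 2.** *SAFE-ANCHOR makes $o(n\ln\frac1\delta)$ comparisons and returns a good anchor w.p. at least $1-\delta/n$.*

For constant $\delta$ we also need control over the distribution of the anchor. BORDA-ANCHOR samples $\lceil\zeta^{-2}\rceil$ elements independently and uniformly. Each sample plays $\lceil\zeta^{-9}\rceil$ comparisons against independent uniform opponents. The sample with the most wins is returned, with ties broken uniformly.

The Borda score $s(u)=\frac1n\sum_jp_{u,j}$ is nonincreasing in $u$. Let $m=\lfloor\zeta n\rfloor$, and let $M$ be the largest index with $s(M)\ge s(m)-\zeta^4$. With $D_j=p_{m,j}-p_{M,j}$, we have

$$\frac1n\sum_jD_j\le\zeta^4,\qquad0\le p_{m,j}-p_{u,j}\le D_j\quad(m\le u\le M).\tag{4}$$

Call $a$ *typical* if $a\le M$ and $D_a\le\zeta$. The next lemma is proved in A.3.

**Lemma 3.** *BORDA-ANCHOR makes $o(n)$ comparisons. Its output $a$ is typical w.p. $1-o(1)$, and $\Pr(a=u)$ is nonincreasing in $u$. Every typical element is a good anchor.*

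#### 3.2.2 Pruning

SCORE-PRUNE takes an anchor $a$, a probability $q$, a parameter $\rho\in[1/\sqrt2,1]$ and a threshold $h>0$. Let $\kappa=d(\epsilon)$ if $q=0$, let $\kappa=2d(\rho\epsilon)$ if $q=1$, and let $\kappa$ be the smaller of these otherwise. Write $X_u=1$ if $u$ wins its comparison and $X_u=-1$ if it loses.

---

**Algorithm 1** SCORE-PRUNE$(a,q,\rho,h)$

1. Set $B=(1+\alpha)n(h+\ell)/\kappa$, $A=[n]$, and $Z(u)=0$ for all $u$.
2. While $|A|>\alpha n$ and fewer than $B$ comparisons have been made, play one full round:
   - W.p. $q$, play a *peer round*. Pair up $A$ uniformly at random, with one element idle if $|A|$ is odd. Compare each pair once, and add $\ln(1+2\rho\epsilon X_u)$ to $Z(u)$ for both members $u$.
   - Otherwise play an *anchor round*. Compare each $u\in A$ once with $a$, and add $\ln(1+2\epsilon X_u)$ to $Z(u)$.
   - After either round, remove from $A$ every $u$ with $Z(u)\le-h$.
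3. Return $A$ if $|A|\le\alpha n$. Otherwise *fail*.

---

The anchor continues to serve as an opponent if it leaves $A$.

Each comparison lowers the total score by at least about $\kappa$ on average, and no score falls below $-h-\ell$. This bounds the cost, as shown in A.4.

**Lemma 4.** *SCORE-PRUNE makes at most $(1+\alpha)n(h+2\ell)/\kappa$ comparisons. If $a$ is a good anchor, it fails w.p. at most $e^{-h}/n$.*

We next bound the risk of losing element 1. Call a round *$y$-favorable* if, at its start, the average of $\tilde p_{1,u}$ over $u\in A\setminus\{1\}$ is at least $y\epsilon$. Define

$$\psi_\lambda(x,z)=(\tfrac12+z)(1+2x)^{-\lambda}+(\tfrac12-z)(1-2x)^{-\lambda}-1,$$

and note that $\psi_1(x,x)=0$. The following is proved in A.5.

**Lemma 5.** *Suppose that $a$ is bad, $\lambda>0$, and*

$$(1-q)\,\psi_\lambda(\epsilon,\epsilon)+q\pi\,\psi_\lambda(\rho\epsilon,y\epsilon)\le0\quad\text{for all }\pi\in[1-\tfrac1{\alpha n},1].\tag{5}$$

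*Then the probability that all rounds are $y$-favorable and element 1 is removed is at most $e^{-\lambda h}$.*

Peer rounds would lose their value if the bad elements were removed first. By (4), however, almost all elements of $[M]$ perform alike, so they are removed at nearly the same rate. This is made precise in A.6.

**Lemma 6.** *Suppose that $a$ is typical, $g<M$ and $h=O(1)$. W.p. $1-o(1)$, at the start of every round the fraction of bad elements in $A$ is at least $1-g/M-\sqrt\zeta/\alpha$.*

### 3.3 Full Algorithm

EXACT-MAXIMIZE chooses an anchor $a$, computes $A=$ SCORE-PRUNE$(a,q,\rho,h)$, and outputs FINISH$(A,a)$. If pruning fails, it outputs $a$. We use three settings. In the third, $\delta'=\delta^{1+3K\epsilon}$ for an absolute constant $K$ fixed in A.7.

| Setting | Anchor | $q$ | $\rho$ | $h$ |
|---|---|---|---|---|
| (i) SST, small $\delta$ | SAFE | $0$ | unused | $\ln\frac1\delta+\ell$ |
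| (ii) SST and STI | SAFE | $1$ | $1-\alpha$ | $\ln\frac1\delta+\ell$ |
| (iii) SST, constant $\delta$ | BORDA | $\frac1{1+\rho^2(2h-1)}$ | $\max(\frac1{\sqrt2},\sqrt e\,\delta')$ | $\ln\frac\rho{\delta'}$ |

These settings give the following bounds, proved in A.7.

**Lemma 7.**

*(i)* $T\le(1+o(1))\,n(\ln\frac1\delta+3\ell)/d(\epsilon)$.

*(ii)* $T_\triangle\le(1+o(1))\,n(\ln\frac1\delta+3\ell)/(2d(\epsilon))$.

*(iii) There is an absolute constant $C$ such that, if $I\subset(0,1/C]$ and $\delta$ is bounded away from 0, then $T\le(1+C\epsilon+o(1))\,n\,c(\delta)/d(\epsilon)$.*

To handle vanishing $\epsilon$, we replace each comparison by a match that continues until one side leads by $k$ wins. Random walks are used in a related way to convert between noise levels in [14]. We show in A.8 that the conversion preserves both assumptions and almost preserves the constant.

**Lemma 8.** *Fix $\eta\in(0,\frac14]$. For $n\ge n_0(\eta)$, $\epsilon\le\eta$ and all $\delta$, there is $\epsilon'\in[\eta/3,\eta]$ such that*

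$$d(\epsilon)\,T(n,\epsilon,\delta)\le(1+O(\eta))\,d(\epsilon')\max\{T(n,\epsilon',(1-\eta)\delta),\ n\ln\tfrac1\delta\}.$$

*The implied constant is absolute, and the same holds for $T_\triangle$.*

Combining the last two lemmas in A.9 gives the upper bounds.

**Theorem 9.** *Let $n\to\infty$ and $\min(\epsilon,\delta)\to0$, with $\epsilon$ bounded away from $\frac12$. Then*

$$T\le(1+o(1))\frac{n\,c(\delta)}{d(\epsilon)},\qquad T_\triangle\le(1+o(1))\frac{n\ln(1/\delta)}{2d(\epsilon)}.$$

## 4 Lower Bound

As is standard for bandits [15], we use a change of measure. In the reference model all pairs are tied. In the alternative, one element beats each other element by margin $\epsilon$ independently w.p. $\rho$.

An adaptive algorithm could try to learn which opponents are informative for a candidate, and favor them. The next inequality, proved in B.1, will show that whatever one member of a pair gains in this way, the other loses.

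**Lemma 10.** *Let $1/\sqrt2\le\rho<1$ and $x,y\in(0,1)$. If $\frac{(1-x)(1-y)}{xy}\ge\frac{(1-\rho)^2}{\rho^2}$, then $x^2+y^2\le2\rho^2$.*

It leads to a non-asymptotic bound, proved in B.2.

**Theorem 11.** *Let $n\ge2$. If an algorithm is PAC for SST models, its expected number $\bar T$ of comparisons on the all-ties model satisfies*

$$d(\epsilon)\bar T+3\sigma\sqrt{\bar T}\ \ge\ (n-1)\,c(\delta)-1.$$

*If it is PAC for PL models, the same holds with $\frac12\ln\frac1\delta$ in place of $c(\delta)$.*

For $\epsilon$ bounded away from $\frac12$ we have $\sigma^2=O(d(\epsilon))$. The first bound then gives

$$d(\epsilon)\bar T\ge(n-1)c(\delta)-O\big(\sqrt{n\,c(\delta)}\big),$$

and the second is analogous. Together with Theorem 9, this proves (1) and (2).

## 5 Moderate Transitivity

For expected cost at small $\delta$, one can propose a candidate cheaply and then verify it, as in [16]. We propose candidates using the result of [5]: under MST, for each fixed error probability, an $\epsilon$-maximum can be found with $O(n/\epsilon^2)$ comparisons. That result is used only in the following theorem, proved in Appendix C.

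**Theorem 12.** *For either SST or MST models, the minimax expected number of comparisons of a PAC algorithm is $(1+o(1))(n-1)\ln(1/\delta)/d(\epsilon)$ as $\delta\to0$, uniformly over $n\ge2$ and over $\epsilon$ bounded away from $\frac12$.*

## 6 Conclusion

We found the leading term of the complexity of PAC maxing under SST. The triangle inequality, which does not change the order of this complexity, lowers it by a factor of up to two.

Two limitations remain. We did not optimize the $o(1)$ terms in the upper bounds, and they decay slowly. Also, when $\epsilon$ and $\delta$ are both fixed, Lemma 7 and Theorem 11 still apply but do not match exactly.

## A Maxing

### A.1 Proof of Lemma 1

The cost is immediate. By Hoeffding's inequality and a union bound, all estimates have error less than $\epsilon/2$, except w.p. $\delta/n$. Assume they do.

Every replacement then has $\tilde p_{u,v}>0$, so the index $v$ never increases. When $u=1$ is scanned, either $v$ becomes 1 or $\tilde p_{1,v}<\epsilon$. Under either hypothesis of the lemma, $v$ therefore enters $[g]$ and stays there. ∎

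### A.2 SAFE-ANCHOR and Proof of Lemma 2

Let $\xi=\zeta/10$ and $\Lambda=\ln(2n/\delta)$. A *probe* of $a$ picks a uniform $u$, estimates $\tilde p_{u,a}$ from $\lceil\zeta^{-3}\rceil$ comparisons, and returns the indicator that the estimate exceeds $\zeta/2$. Let $f(a)$ be the mean of a probe.

The estimate errs by $\zeta/2$ or more w.p. at most $2e^{-1/(2\zeta)}=o(\xi)$. Hence $f(a)\le2\xi$ for $a\le\xi n$, while $f(a)>9\xi$ if $a$ is not a good anchor.

SAFE-ANCHOR first forms a shortlist of size $O(\sqrt n/\xi)$. We show that, except w.p. $e^{-\Lambda}$, it contains an element with $f\le4\xi$.

*Case $\Lambda\le\sqrt n$.* Take $\lceil2\Lambda/\xi\rceil$ independent uniform elements. They all exceed $\xi n$ w.p. at most $(1-\xi/2)^{2\Lambda/\xi}\le e^{-\Lambda}$.

*Case $\Lambda>\sqrt n$.* Probe every element $\lceil\Lambda n^{-1/4}\rceil$ times, and take the $k=\lceil\sqrt n\rceil$ elements with the smallest averages. Call an average *inaccurate* if it differs from $f$ by more than $\xi$. By independence, $k$ or more averages are inaccurate w.p. at most

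$$\big(2n\,e^{-2\xi^2\Lambda n^{-1/4}}\big)^k\le e^{-\xi^2\Lambda n^{1/4}}\le e^{-\Lambda}.$$

Otherwise, as $\lfloor\xi n\rfloor\ge2k$, at least $k$ averages are at most $3\xi$. All shortlisted averages are then at most $3\xi$, and at least one of them is accurate.

Finally, probe each shortlisted element $\lceil\Lambda/\xi^2\rceil$ more times, and return the one with the smallest new average. All new averages are accurate except w.p. $2ne^{-2\Lambda}\le e^{-\Lambda}$. The output then has $f\le6\xi$, so it is a good anchor.

The total error probability is at most $2e^{-\Lambda}=\delta/n$. There are $O(n^{3/4}\Lambda)$ probes, which cost $O(n^{9/10}\Lambda)=o(n\ln\frac1\delta)$ comparisons. ∎

### A.3 Proof of Lemma 3

The cost is $O(\zeta^{-11})=o(n)$.

Given that the first sample is $u$, its number of wins is binomial with parameter $s(u)$ and independent of the other samples. Its chance of being returned is thus nonincreasing in $u$. By symmetry among the samples, so is $\Pr(a=u)$.

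Each of the following holds w.p. $1-o(1)$:

- Some sample lies in $[m]$, since $\zeta^{-2}m/n\to\infty$.
- All empirical scores are within $\zeta^4/2$ of the true scores, by Hoeffding's inequality.
- Every sample $j$ has $D_j\le\zeta$, since by (4) at most a $\zeta^3$ fraction of the elements violate this.

Together they give $s(a)\ge s(m)-\zeta^4$ and $D_a\le\zeta$, so $a$ is typical.

If $a$ is typical and $u\ge m$, then $p_{u,a}\le p_{m,a}=p_{M,a}+D_a\le\frac12+\zeta$. Hence $a$ is a good anchor. ∎

### A.4 Proof of Lemma 4

A round has at most $n$ comparisons, and $\kappa\le\ell$. The total number $N$ therefore satisfies $N\le B+n\ell/\kappa$. This gives the stated cost, and also $N\le2B$.

By (3), a peer comparison changes $\sum_uZ(u)$ by exactly $-2d(\rho\epsilon)$, and an anchor comparison changes it by $\sigma X_u-d(\epsilon)$. Let $Y$ be the sum of $X_u$ over all anchor comparisons. Since every score stays above $-h-\ell$,

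$$-n(h+\ell)\le-\kappa N+\sigma Y.$$

Let $a$ be a good anchor. In an anchor round the conditional means of the $X_u$ sum to at most $2\zeta|A|+\zeta n\le3\zeta|A|/\alpha$. The Azuma–Hoeffding inequality over at most $2B$ steps gives $Y\le3\zeta N/\alpha+\zeta B$, except w.p. $e^{-\zeta^2B/4}$. This probability is at most $e^{-h}/n$, because $B\ge n(1+h/\ell)$.

Failure implies $N\ge B$. Together with the bound on $Y$ and $\zeta/\alpha=o(\alpha)$, it would give

$$n(h+\ell)\ge N(\kappa-4\sigma\zeta/\alpha)>\frac{B\kappa}{1+\alpha}=n(h+\ell),$$

a contradiction. ∎

### A.5 Proof of Lemma 5

Suppose element 1 plays with margin $z$ and receives the increment $\ln(1+2xX_1)$. Then $e^{-\lambda Z(1)}$ is multiplied by a factor of mean $1+\psi_\lambda(x,z)$. This mean is affine and decreasing in $z$.

Against the bad anchor, the margin exceeds $\epsilon$. In a peer round, element 1, if still in $A$, plays w.p. $\pi\ge1-\frac1{\alpha n}$, and its opponent is then uniform on $A\setminus\{1\}$.

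By (5), the process $e^{-\lambda Z(1)}$, stopped before the first round that is not $y$-favorable, is thus a nonnegative supermartingale. It starts at 1, so it reaches $e^{\lambda h}$ w.p. at most $e^{-\lambda h}$. ∎

### A.6 Proof of Lemma 6

Here $B=O(n)$, and each round makes at least $\lfloor\alpha n/2\rfloor$ comparisons. So there are at most $R=O(1/\alpha)$ rounds. A score is determined by the numbers of wins and losses in the two kinds of rounds, and hence takes at most $(R+1)^4$ values.

For $u\le M$ put $w_u=\mathbf 1\{u\le g\}-g/M$, and define

$$W(z)=\sum_{u\le M:\,Z(u)=z}w_u,\qquad\Phi=\sum_z|W(z)|.$$

Initially $\Phi=0$. At the start of any round,

$$|A\cap[g]|-\frac gM|A\cap[M]|=\sum_{z>-h}W(z)\le\Phi.$$

Since $|A|>\alpha n$, it suffices to show that w.p. $1-o(1)$, $\Phi\le\sqrt\zeta\,n$ throughout.

Condition on the past and on the kind of the next round, and set $X_u=0$ for an idle element. Let $\nu$ be the law on $\{1,-1,0\}$ with $\nu(0)=0$ and

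$$\nu(1)=p_{m,a}\ \text{ in an anchor round},\qquad\nu(1)=\frac1{|A|}\sum_{j\in A}p_{m,j}\ \text{ in a peer round}.$$

For $u\in A$ with $m\le u\le M$, the law of $X_u$ is within $\zeta$ of $\nu$ in total variation. Indeed, by (4) the distance is at most $D_a$ in an anchor round, and at most $\zeta^4/\alpha+O(\frac1{\alpha n})$ in a peer round.

For each current score $z>-h$ and each $x\in\{1,-1,0\}$, let

$$V(z,x)=\sum_{u\le M:\,Z(u)=z}w_u\big(\mathbf 1\{X_u=x\}-\nu(x)\big).$$

Then $|\mathbb EV(z,x)|\le m+\zeta n\le2\zeta n$.

In an anchor round the $X_u$ are independent. In a peer round, two distinct elements $u,v$ meet each other, or include the idle element, w.p. $O(1/|A|)$. The joint law of their opponents is within $O(1/|A|)$ of that of two independent uniform draws from $A$. The summands of $V(z,x)$ therefore have pairwise covariances $O(1/|A|)$. In both cases $\operatorname{Var}V(z,x)=O(n)$, and so $\mathbb E|V(z,x)|=O(\zeta n)$.

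The signed weight leaving score $z$ with outcome $x$ is $\nu(x)W(z)+V(z,x)$, and all of it moves to one new score. The weight at scores $z\le-h$ does not move. By the triangle inequality, the round increases $\Phi$ by at most $\sum_{z,x}|V(z,x)|$.

Summing over the rounds gives $\mathbb E\max\Phi=O(R^5\zeta n)=o(\sqrt\zeta\,n)$. Markov's inequality finishes the proof. ∎

### A.7 Proof of Lemma 7

In all three settings, choosing the anchor and running FINISH cost $o(n\ln\frac1\delta)$. If the anchor is good and the exceptional events of Lemmas 1 and 4 do not occur, the algorithm errs only when $a$ is bad and element 1 is removed.

**(i)** Every round is 0-favorable, and (5) holds with $\lambda=1$ because $q=0$. By Lemmas 1, 2, 4 and 5, the error probability is at most

$$e^{-h}+3\delta/n=(1-2\epsilon+3/n)\delta\le\delta.$$

Lemma 4 gives the cost.

**(ii)** Suppose that $a$ is a good anchor but is bad, and let $\tilde p_{u,a}\le\zeta$. If $u\ge a$, SST gives $\tilde p_{1,u}>\epsilon$. If $u<a$, STI gives $\tilde p_{1,u}\ge\tilde p_{1,a}-\tilde p_{u,a}>\epsilon-\zeta$.

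At most $\zeta n$ other elements remain, and they have $\tilde p_{1,u}\ge0$. In every round, the average margin of element 1 is thus at least $(\epsilon-\zeta)(1-\zeta/\alpha)\ge\rho\epsilon$. Apply Lemma 5 with $y=\rho$ and $\lambda=1$, and conclude as in (i), now with $\kappa=(2-o(1))d(\epsilon)$.

**(iii)** Here $\frac12\le h=O(1)$, so $0<q\le1$. The value of $q$ is chosen so that

$$\frac{q\rho^2}{1-q+q\rho^2}=\frac1{2h}.\tag{6}$$

*Correctness.* By Lemma 3, we may assume that $a$ is typical, at a cost of $o(1)$ in probability. If $g\ge M$, then $a$ is an $\epsilon$-maximum and the error probability is $o(1)$.

Otherwise put $r=1-g/M$. Since $\Pr(a=u)$ is nonincreasing, $\Pr(g<a\le M)\le r$. Fix a typical bad $a$, and let $y=r-\epsilon$. By Lemma 6, all rounds are $y$-favorable w.p. $1-o(1)$.

For $0<\lambda\le2$, $0\le x\le\frac14$ and $|z|\le\frac12$, Taylor's theorem gives

$$\psi_\lambda(x,z)=2\lambda\big[(\lambda+1)x^2-2xz+O(x^3)\big].$$

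For large $n$ we have $\frac1{\alpha n}\le\epsilon$. Using (6), the left side of (5) then equals

$$2\lambda\epsilon^2(1-q+q\rho^2)\Big[\lambda-1-\frac{r/\rho-1}h+E\Big],\qquad|E|\le K\epsilon,$$

for an absolute constant $K\ge1$. This defines $K$, independently of $h$ and $\rho$. We take $\epsilon\le1/(4K)$ and choose

$$\lambda=1+\frac{r/\rho-1}h-K\epsilon\ \le\ 2\sqrt2-1<2.$$

If $\lambda>0$, Lemma 5 shows that element 1 is removed w.p. at most $e^{-\lambda h}+o(1)$. If $\lambda\le0$, that bound is trivial. Since $xe^{1-x}\le1$, the total error probability is at most

$$re^{1-r/\rho}\,e^{-h}e^{K\epsilon h}+o(1)\le\rho e^{-h}e^{K\epsilon h}+o(1)\le(\delta')^{1-K\epsilon}+o(1)\le\delta^{1+K\epsilon}+o(1).$$

This is at most $\delta$ for large $n$, as $\epsilon$ and $\delta$ are bounded away from 0.

*Cost.* Either $\rho=1/\sqrt2$, or else $h=\frac12$ and $q=1$. In both cases (3) gives $\kappa\ge4\rho^2\epsilon^2$. Also $h/(2\rho^2)=c(\delta')$. By Lemma 4, pruning costs at most

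$$(1+\alpha)\,n\,\frac{c(\delta')+2\ell}{2\epsilon^2}.$$

The definition of $c$ as a maximum gives $c(\delta)\ge\frac12\ln\frac1\delta$ and

$$c(\delta')\le c(\delta)+\ln(\delta/\delta')\le(1+6K\epsilon)\,c(\delta).$$

The claim follows because $\ell=O(\epsilon)$ and $d(\epsilon)=2\epsilon^2(1+O(\epsilon^2))$, with absolute constants. ∎

### A.8 Proof of Lemma 8

Let $k=\lfloor\eta/\epsilon\rfloor$. By the gambler's ruin formula, a pair with margin $x$ has margin

$$\phi(x)=\tfrac12\tanh(k\operatorname{artanh}2x)$$

in a match to a lead of $k$. The function $\phi$ is odd and strictly increasing. It is concave on $[0,\frac12]$, since $\phi'(x)=k\cosh^2v/\cosh^2(kv)$ is nonincreasing in $v=\operatorname{artanh}2x$. In particular it is subadditive there. Matches therefore preserve both SST and STI.

Put $\epsilon'=\phi(\epsilon)$. The $\epsilon'$-maxima for matches are exactly the original $\epsilon$-maxima. Moreover,

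$$k\epsilon(1-\tfrac43\eta^2)\le\tfrac12\tanh(2k\epsilon)\le\epsilon'\le k\epsilon.$$

Thus $\epsilon'\in[\eta/3,\eta]$ and $k^2d(\epsilon)\le d(k\epsilon)\le(1+O(\eta^2))d(\epsilon')$.

By Wald's identities, a match has expected length $k\phi(x)/x\le k^2$, or $k^2$ if $x=0$. From any intermediate position, it ends by the time the lead has moved by $2k$, which takes at most $4k^2$ steps in expectation. By Markov's inequality applied repeatedly, its length $N$ satisfies $\Pr(N>8jk^2)\le2^{-j}$. Hence $\mathbb Ee^{s(N/k^2-1)}\le e^{O(s^2)}$ for all small $s\ge0$, with absolute constants.

Let $t$ be the maximum in the statement. Run an optimal algorithm for $(\epsilon',(1-\eta)\delta)$ on matches, and abort if it would exceed $(1+\eta)k^2t$ comparisons. It plays at most $t$ matches, and the moment bound holds for each of them conditionally on the past. By Chernoff's method it aborts w.p. at most $e^{-\Omega(\eta^2t)}$. Since $t\ge n\ln\frac1\delta$, this is at most $\eta\delta$ for $n\ge n_0(\eta)$. ∎

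### A.9 Proof of Theorem 9

Passing to subsequences, we may assume that each of $\epsilon,\delta$ either tends to 0 or is bounded away from 0.

If $\epsilon$ is bounded away from 0, then $\delta\to0$, $\ell=O(1)$ and $c(\delta)\sim\ln\frac1\delta$. Parts (i) and (ii) of Lemma 7 give the result.

If $\epsilon\to0$, fix a small $\eta$. Apply Lemma 8, and then Lemma 7 with $I=[\eta/3,\eta]$ and error probability $(1-\eta)\delta$. Use part (ii) for $T_\triangle$. For $T$, use part (i) if $\delta\to0$ and part (iii) otherwise.

On $I$ we have $\ell=O(\eta)$. Replacing $\delta$ by $(1-\eta)\delta$ adds $O(\eta)$ to $c(\delta)$ and to $\ln\frac1\delta$. The other term in Lemma 8 contributes only $O(\eta^2)\,n\ln\frac1\delta$. Both claimed bounds therefore hold with the factor $1+O(\eta)+o(1)$. Let $\eta\to0$. ∎

## B Lower Bound

### B.1 Proof of Lemma 10

Suppose $x^2+y^2=2\tau^2$ with $\rho<\tau<1$. Then $s=x+y$ lies in $(\sqrt2\,\tau,2\tau]$, and

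$$\frac{(1-x)(1-y)}{xy}=1-\frac{2(s-1)}{s^2-2\tau^2}.$$

The derivative of the right side in $s$ has the sign of $(s-1)^2+2\tau^2-1$, which is positive. The expression is thus at most its value at $s=2\tau$, namely $(1-\tau)^2/\tau^2$. This is less than $(1-\rho)^2/\rho^2$, contradicting the hypothesis. ∎

### B.2 Proof of Theorem 11

Fix $\rho\in[1/\sqrt2,1]$, with $\rho=1$ in the PL case. Let $\mathbb E$ denote expectation under the all-ties model, and let $\hat a$ be the output. We may assume $\bar T<\infty$.

**Alternatives.** For $b\in[n]$ and $S\subseteq[n]\setminus\{b\}$, let $Q_{b,S}$ be the model with $\tilde p_{b,j}=\epsilon$ for $j\in S$ and all other pairs tied. We claim that

$$Q_{b,S}(\text{the algorithm stops and }\hat a\in S)\le\delta.\tag{7}$$

Order the elements with $b$ first and $S$ last, and add a small $\mu>0$ to the margin of each element over each later one. The resulting model is SST, and all elements of $S$ are bad in it. In the PL case we need only $S=[n]\setminus\{b\}$, and adding $\mu$ only to the margins of $b$ gives a PL model.

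In the perturbed model, the probability of stopping within $t$ comparisons with $\hat a\in S$ is at most $\delta$. Letting $\mu\to0$ and then $t\to\infty$ proves (7).

**Change of measure.** Let $N_{ij}$ count the wins of $i$ over $j$ so far, and put

$$L_{ij}=(1+2\epsilon)^{N_{ij}}(1-2\epsilon)^{N_{ji}},\qquad G_{ij}=1-\rho+\rho L_{ij}.$$

The likelihood ratio of $Q_{b,S}$ to the all-ties model is $\prod_{j\in S}L_{bj}$. Average (7) over a random $S$ containing each $j\ne b$ independently w.p. $\rho$, and sum over $b$. With all quantities evaluated at termination,

$$n\delta\ \ge\ \rho\,\mathbb E\sum_{b\ne\hat a}L_{b\hat a}\prod_{j\ne b,\hat a}G_{bj}.$$

For each $a$, define

$$F_a=\sum_{b\ne a}\Big(\ln L_{ba}+\sum_{j\ne a,b}\ln G_{bj}\Big).$$

Jensen's inequality gives $n\delta\ge\rho(n-1)\exp\big(\mathbb EF_{\hat a}/(n-1)\big)$. Since $(n-1)\ln(1-\frac1n)\ge-1$,

$$-\mathbb EF_{\hat a}\ge(n-1)\ln(\rho/\delta)-1.\tag{8}$$

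**Drift.** Put $\rho_{ij}=\rho L_{ij}/G_{ij}$. Since $L_{ij}L_{ji}\le1$, Lemma 10 gives $\rho_{ij}^2+\rho_{ji}^2\le2\rho^2$ at all times. For $\rho=1$ this is trivial.

Consider a comparison of $i$ with $j$, and let $X$ be the fair sign indicating whether $i$ wins. It multiplies $G_{ij}$ by $1+2\epsilon\rho_{ij}X$ and $G_{ji}$ by $1-2\epsilon\rho_{ji}X$. Write

$$\beta=\operatorname{artanh}(2\epsilon\rho_{ij})-\operatorname{artanh}(2\epsilon\rho_{ji}),\qquad|\beta|\le\sigma.$$

By (3), the change in $F_a$ is

$$\begin{cases}\beta X-d(\rho_{ij}\epsilon)-d(\rho_{ji}\epsilon),&a\notin\{i,j\},\\ \sigma X-d(\epsilon),&a=j,\\ -\sigma X-d(\epsilon),&a=i.\end{cases}$$

In each case the $d$-terms total at most $2\rho^2d(\epsilon)$. In the first case this follows from (3) and the bound on $\rho_{ij}^2+\rho_{ji}^2$. In the other two it follows from $2\rho^2\ge1$.

After $N$ comparisons we therefore have, for all $a$ simultaneously,

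$$F_a\ge-2\rho^2d(\epsilon)N+U+U_a.$$

Here $U$ is the martingale with increments $\beta X$, which does not depend on $a$. The martingale $U_a$ moves only in comparisons involving $a$, and then by at most $2\sigma$.

**Adaptive output.** The increments are bounded and $\bar T<\infty$, so $\mathbb EU=0$ at termination. Each comparison moves at most two of the $U_a$, so

$$\mathbb E\,U_{\hat a}^2\le\sum_a\mathbb E\,U_a^2\le8\sigma^2\bar T.$$

Hence $-\mathbb EF_{\hat a}\le2\rho^2d(\epsilon)\bar T+3\sigma\sqrt{\bar T}$. Combining this with (8) and dividing by $2\rho^2\ge1$ yields

$$d(\epsilon)\bar T+3\sigma\sqrt{\bar T}\ge(n-1)\frac{\ln(\rho/\delta)}{2\rho^2}-1.$$

Maximize over $\rho$ for SST, and take $\rho=1$ for PL. ∎

## C Moderate Transitivity

### C.1 Proof of Theorem 12

Every SST model is MST, so Theorem 11 gives both lower bounds. It remains to prove the upper bound for MST. Choose a constant $K_0\ge1$ with $2\epsilon\sigma\le\sigma^2\le K_0d(\epsilon)$ on the given range of $\epsilon$, and fix $0<\theta<1/(4K_0)$.

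In stage $i=1,2,\dots$, run the algorithm of [5] with accuracy $\theta\epsilon$ and error probability $\theta$. This produces a candidate $a$ using $O_\theta(n/\epsilon^2)$ comparisons. Put

$$h_i=\ln\frac{2^i}\delta,\qquad B_i=\Big\lceil\frac{(n-1)(h_i+\ell)}{(1-2K_0\theta)\,d(\epsilon)}\Big\rceil.$$

For each $u\ne a$ in turn, start a score at 0 and compare $u$ with $a$, adding $\ln(1+2\epsilon X_u)$ each time, until the score is at most $-h_i$. Output $a$ if all these tests end within $B_i$ comparisons in total. Otherwise go to the next stage.

If $a$ is bad, some $u$ has $\tilde p_{u,a}>\epsilon$. By the supermartingale argument of A.5 with $\lambda=1$, its test ends w.p. at most $e^{-h_i}$. The total error probability is thus at most $\sum_ie^{-h_i}=\delta$.

If $a$ is a $\theta\epsilon$-maximum, every score increment has conditional mean at most $-(1-K_0\theta)d(\epsilon)$ and conditional variance at most $K_0d(\epsilon)$. The total score always exceeds $-(n-1)(h_i+\ell)$. Exhausting the budget therefore requires the centered sum of the increments to exceed $K_0\theta\,d(\epsilon)B_i$. By Chebyshev's inequality, this has probability at most $1/(\theta^2\ln\frac1\delta)$, which is at most $\theta$ for small $\delta$.

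So stage $i$ is reached w.p. at most $(2\theta)^{i-1}$. As $\delta\to0$, it costs at most

$$i\,\big(1+O(\theta)+o(1)\big)\frac{(n-1)\ln(1/\delta)}{d(\epsilon)},$$

uniformly in $i$, $n$ and $\epsilon$. Since $\sum_ii(2\theta)^{i-1}=1+O(\theta)$, letting $\theta\to0$ completes the proof. ∎
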